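# STRICT MAXIMALITY FOR ALL ORDERING CONES AND CONVEX SETS WITH EMPTY INTERIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the closed convex subsets of a real Banach space $X$ whose maximal points are strictly maximal for every closed, convex, and pointed cone. Compact sets and locally uniformly convex bodies have this property, and we determine how far one can depart from these two models. Such a set can have empty interior without being boundedly compact if and only if $X$ is separable and nonreflexive. If only cones with a bounded base are considered, such a set can have empty interior without being boundedly weakly compact if and only if $X$ is weakly $K$-analytic and nonreflexive. In both cases we construct a bounded example all of whose supporting functionals are strongly exposing. Finally, a proper subset with nonempty interior that has the property for all cones exists if and only if $X$ has an equivalent locally uniformly rotund norm.

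**Key words.** vector optimization, strict maximality, base for a cone, reflexivity, weakly $K$-analytic space, locally uniformly rotund norm

**AMS subject classifications.** 90C29, 46N10, 46B20, 46B26

## 1. Introduction

Strict maximality, introduced by Bednarczuk and Song [2], requires that the points of a set $C$ which almost dominate a point $x_0$ be close to $x_0$. It is a standard hypothesis in the stability theory of vector optimization (see, e.g., [14]). For the maximal points of a compact set it holds automatically, whatever the ordering cone.

Casini and Miglierina [4] proposed to fix the set and let the cone vary. If a supporting functional at $x_0$ fails to strongly expose $x_0$, they construct a cone for which $x_0$ is maximal or weakly maximal but not strictly maximal [4, Theorem 5.5]. They also recover a result of [14]: where $C$ is locally uniformly convex, maximality implies strict maximality for every cone [4, Proposition 5.9]. Later, Daniilidis, De Bernardi, and Miglierina [5, Theorem 3.2] proved this implication for weakly compact convex sets and based cones, provided that the cone has a bounded base or $x_0$ is a point of weak-to-norm continuity of $C$ (see also [2]). All these sufficient conditions rest either on compactness or on a form of rotundity that forces $C$ to have interior points.

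The first aim of this paper is to decide whether there is a third possibility. Call a closed convex set *order stable* if its maximal and strictly maximal points coincide for every ordering cone, and *base stable* if they coincide for every ordering cone with a bounded base. We prove that a Banach space contains an order stable set which has empty interior and is not boundedly compact exactly when it is separable and nonreflexive. It contains a base stable set which has empty interior and is not boundedly weakly compact exactly when it is weakly $K$-analytic and nonreflexive. Thus the alternative "boundedly compact or with interior points," which recalls a theorem of Kutzarova and Rolewicz on the drop property [12], holds for the order stable subsets of $\ell^2$ and $\ell^\infty$ but fails in $c_0$, $\ell^1$, and $L^1[0,1]$.

The closest earlier construction known to us is due to Matoušková and Stegall [13]. In every separable nonreflexive space they found a closed convex set with empty interior that contains a translate of each compact set. We borrow their idea of using a sequence of James type [10] to make such a set large. The additional difficulty here is to control every sequence of almost supporting functionals at every point, also in nonseparable spaces.

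The second aim is to find the limits of the geometrical conditions of [4]. We show that local uniform convexity is necessary up to renorming: a proper order stable set with nonempty interior exists only in spaces with an equivalent locally uniformly rotund norm. We also show that strongly exposed maximal points of closed convex sets are always strictly maximal if and only if the space is reflexive.

The paper is organized as follows. Section 2 fixes the notation and lists the known results that we use. Section 3 characterizes both kinds of stability by means of tangential sequences. Section 4 deals with sets with nonempty interior. Section 5 gives the necessary conditions for sets with empty interior, and section 6 contains the construction showing that they are sufficient.

## 2. Notations and preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B_X$ and unit sphere $S_X$, and *$C\subset X$ is nonempty, closed, and convex*. A *supporting functional* of $C$ at $x_0\in C$ is an $f\in S_{X^*}$ with $f(x_0)=\sup f(C)$. It *strongly exposes* $x_0$ if $x_n\to x_0$ whenever $x_n\in C$ and $f(x_n)\to f(x_0)$.

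An *ordering cone* is a closed, convex, and pointed cone $K$. We write $K^*$ for the set of functionals that are nonnegative on $K$, and $K^{*s}$ for those that are positive on $K\setminus\{0\}$. A nontrivial ordering cone has a *bounded base* if and only if some $g\in X^*$ satisfies $\|k\|\le g(k)$ for all $k\in K$.

A point $x_0\in C$ belongs to $\operatorname{Max}(C,K)$ if $C\cap(x_0+K)=\{x_0\}$. It belongs to the smaller set $\operatorname{StMax}(C,K)$ if for every $\varepsilon>0$ there is $\delta>0$ with
$$(C-x_0)\cap(K+\delta B_X)\subset\varepsilon B_X .$$
Equivalently, every bounded sequence $\{x_n\}\subset C$ with $d(x_n,x_0+K)\to0$ converges to $x_0$. Bounded sequences suffice because, by convexity, we may divide $x_n-x_0$ by $\max\{1,\|x_n-x_0\|\}$.

**Definition 2.1.** A point $x_0\in C$ is *order stable* if $x_0\in\operatorname{Max}(C,K)$ implies $x_0\in\operatorname{StMax}(C,K)$ for every ordering cone $K$. It is *base stable* if this implication holds for every ordering cone with a bounded base. The set $C$ is order stable (base stable) if all its points are.

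These notions do not change under equivalent renormings. Interior points are order stable, since they are maximal only for $K=\{0\}$.

The letter $\tau$ denotes either the norm topology or the weak topology. The term *$\tau$-stable* means order stable in the first case and base stable in the second. The set $C$ is *boundedly $\tau$-compact* if $C\cap rB_X$ is $\tau$-compact for every $r>0$.

We use freely the Eberlein–Šmulian theorem and two other classical facts (see [8]). The closed convex hull of a $\tau$-compact set is $\tau$-compact (Mazur, Krein). A set $A$ is relatively $\tau$-compact if for every $\varepsilon>0$ there is a $\tau$-compact set $V$ with $A\subset V+\varepsilon B_X$ (Grothendieck, for the weak topology).

A norm is *locally uniformly rotund* (LUR) if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$. We also need the following results.

**Theorem 2.2.**

(i) ([1, Theorem 1.5.6]) *Let $\{x_n\}$ be bounded with $\inf\|x_n\|>0$. If it is weakly null or has no weakly convergent subsequence, then it has a basic subsequence.*

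(ii) ([11]) *If $A,D\subset X$ are closed and convex and $A$ is bounded, then $A-D$ and its closure have the same interior.*

(iii) (Troyanski [17]; see also [9]) *Suppose that for all $x\in S_X$ and $\varepsilon>0$ there is an open half-space $H\ni x$ such that $H\cap B_X$ is covered by finitely many sets of diameter less than $\varepsilon$. Then $X$ has an equivalent LUR norm.*

We order $\mathbb N^{\mathbb N}$ coordinatewise, where $\mathbb N=\{1,2,\dots\}$. A *$\tau$-compact resolution* of $X$ is a family $\{W_\alpha:\alpha\in\mathbb N^{\mathbb N}\}$ of $\tau$-compact sets that covers $X$ and satisfies $W_\alpha\subset W_\beta$ for $\alpha\le\beta$. The first assertion below may be taken as a definition.

**Theorem 2.3** ([16], [3], [18]; see also [6], [7]). *A Banach space is weakly $K$-analytic if and only if it has a weakly compact resolution. Such a space has an equivalent LUR norm, and its dual ball is weak\* sequentially compact.*

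This class contains all closed subspaces of weakly compactly generated spaces [16]. The counterpart for the norm topology is well known, and we include its short proof.

**Lemma 2.4.** *$X$ has a norm compact resolution if and only if it is separable.*

*Proof.* If $\{d_n\}$ is dense, take $W_\alpha=\bigcap_i\bigcup_{n\le\alpha_i}(d_n+2^{-i}B_X)$.

Conversely, given a resolution, choose $\alpha(x)$ with $x\in W_{\alpha(x)}$. If $X$ is nonseparable, it contains an uncountable $\varepsilon$-separated set. Since $\mathbb N^{\mathbb N}$ is separable and metrizable, this set contains distinct points $x_n$ such that $\{\alpha(x_n)\}$ converges. Then $\beta=\sup_n\alpha(x_n)$ has finite coordinates and $\{x_n\}\subset W_\beta$, which contradicts compactness. $\square$

## 3. Tangential sequences and strict maximality

A boundary point of a set with empty interior may have no supporting functional, so we work with sequences of functionals. For $x_0\in C$ and $f\in X^*$, put
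$$\sigma(f)=\sup\{f(x-x_0):x\in C,\ \|x-x_0\|\le1\}.$$
By convexity,
$$f(x-x_0)\le\sigma(f)\max\{1,\|x-x_0\|\}\qquad\text{for all }x\in C.\tag{3.1}$$

**Definition 3.1.** A sequence $\{f_m\}\subset S_{X^*}$ *asymptotically supports* $C$ at $x_0$ if $\sigma(f_m)\to0$. A bounded sequence $\{x_n\}\subset C$ is *tangential* to $C$ at $x_0$ if there is such a sequence $\{f_m\}$, called a *witness*, with
$$\lim_{N\to\infty}\ \sup_{m,n\ge N}|f_m(x_n-x_0)|=0 .$$

**Remark 3.2.** (a) Asymptotically supporting sequences exist at $x_0$ if and only if $x_0\in\operatorname{bd}C$. To obtain one, separate $C$ from points $p_m\notin C$ with $p_m\to x_0$.

(b) By (3.1), every weak\* cluster point $f$ of such a sequence satisfies $f(x_0)=\sup f(C)$. Hence the sequence is weak\* null if $C$ has no supporting functional at $x_0$.

(c) We may pass to subsequences both in a tangential sequence and in its witness. Every weak\* cluster point $f$ of the witness satisfies $f(x_n-x_0)\to0$. If the witness is weak\* null, then $\sup_n|f_m(x_n-x_0)|\to0$ as $m\to\infty$.

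Part (i) of the next lemma is the classical argument behind Robinson's error bound [15].

**Lemma 3.3.** *Let $D$ be closed and convex, $x_0\in C\cap D$, $R\ge1$, and $A=C\cap(x_0+RB_X)$. Let $\{x_n\}\subset A$ satisfy $d(x_n,D)\to0$.*

(i) *If $0\in\operatorname{int}(A-D)$, then $d(x_n,C\cap D)\to0$.*

(ii) *Otherwise, $\{x_n\}$ is tangential to $C$ at $x_0$.*

*Proof.* (i) Let $rB_X\subset A-D$, $x\in A$, $y\in D$, and $\delta=\|x-y\|>0$. Write $r(y-x)/\delta=a-d$ with $a\in A$ and $d\in D$. For $t=\delta/(\delta+r)$ we have
$$(1-t)x+ta=(1-t)y+td\in C\cap D .$$
Therefore $d(x,C\cap D)\le 2R\delta/r$.

(ii) By Theorem 2.2(ii) and separation, there are $f_m\in S_{X^*}$ with $\sup f_m(A-D)\le1/m$. Since $x_0\in A\cap D$, we get $f_m\le1/m$ on $A-x_0$ and $f_m\ge-1/m$ on $D-x_0$. Thus $\sigma(f_m)\le1/m$ and $|f_m(x_n-x_0)|\le 1/m+d(x_n,D)$. $\square$

As in [4, Theorem 5.5], we obtain cones that destroy strict maximality by tilting a sequence in a fixed direction. Here no supporting functional is required, and $x_0$ is always maximal rather than weakly maximal.

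**Proposition 3.4.** *Let $x_0\in\operatorname{bd}C$ and $\{x_n\}\subset C$. Suppose that either*

(a) *$x_n\to x_0$ weakly and $\inf\|x_n-x_0\|>0$, or*

(b) *$\{x_n\}$ is tangential at $x_0$ and has no weakly convergent subsequence.*

*Then there is an ordering cone $K$ with $K^{*s}\ne\emptyset$ such that $x_0\in\operatorname{Max}(C,K)\setminus\operatorname{StMax}(C,K)$. In case* (b), *$K$ has a bounded base.*

*Proof.* Let $x_0=0$. By Theorem 2.2(i) we may assume that $\{x_n\}$ is basic and $\inf\|x_n\|>0$. In case (b) the sequence is not weakly null, so we may also assume that $g(x_n)\ge1$ for some $g\in X^*$ and all $n$. Extend the coefficient functionals to $x_n^*\in X^*$ with $\|x_n^*\|\le L$. These properties pass to subsequences with the same $g$ and $L$.

For a subsequence to be specified, again denoted by $\{x_n\}$, put
$$P=\{y\in\overline{\operatorname{span}}\{x_n\}:x_n^*(y)\ge0\ \ \forall n\},\qquad h=\frac1{2L}\sum_n2^{-n}x_n^* .$$
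Then $\|h\|\le1/2$ and $h>0$ on $P\setminus\{0\}$. In case (b),
$$\sum_nx_n^*(y)\le g(y)\qquad\text{for all }y\in P.\tag{3.2}$$
We claim that the subsequence and a vector $u\in S_X$ can be chosen so that
$$y+h(y)u\notin C\qquad\text{for all }y\in P\setminus\{0\}.\tag{3.3}$$
Let $\{f_m\}$ asymptotically support $C$ at $0$. In case (b), let it be a witness.

Suppose first that $\{f_m\}$ has a weak\* cluster point $f\ne0$. Then $f\le0$ on $C$ and, in both cases, $f(x_n)\to0$. Choose $u\in S_X$ with $f(u)>0$, and then a subsequence with $|f(x_n)|<2^{-n}f(u)/(2L)$. For $y\in P\setminus\{0\}$,
$$f(y+h(y)u)=\sum_nx_n^*(y)\Big(f(x_n)+\frac{2^{-n}f(u)}{2L}\Big)>0,$$
and (3.3) follows.

Otherwise $\{f_m\}$ is weak\* null. We arrange that
$$\eta_m=\sup\{|f_m(y)|:y\in P\cap B_X\}\to0 .$$
In case (b) this follows from (3.2) and Remark 3.2(c). In case (a), choose increasing indices inductively: first $n_j$ with $|f_{m_i}(x_{n_j})|\le4^{-j}$ for $i<j$, and then $m_j$ with $|f_{m_j}(x_{n_i})|\le4^{-j}$ for $i\le j$. After relabeling, $|f_m(x_n)|\le2^{-m-n}$, and so $\eta_m\le L2^{-m}$.

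By the uniform boundedness principle, there is $u\in S_X$ with
$$\sup_m\frac{f_m(u)}{\sigma(f_m)+\eta_m+1/m}=+\infty .$$
If $y\in P$ and $z=y+h(y)u\in C$, then (3.1) gives
$$h(y)f_m(u)\le\sigma(f_m)\max\{1,\|z\|\}+\eta_m\|y\|\qquad\text{for all }m.$$
Hence $h(y)=0$, that is, $y=0$. This proves the claim.

The operator $Tx=x+h(x)u$ is an isomorphism of $X$, so $K=T(P)$ is a closed convex cone. It is pointed because $h\circ T^{-1}\in K^{*s}$. By (3.3), $K\cap C=\{0\}$. Since $d(x_n,K)\le h(x_n)\to0$, the origin is not strictly maximal. In case (b), (3.2) yields $\|Ty\|\le2\sup_n\|x_n\|\,g(y)$ on $P$, so $K$ has a bounded base. $\square$

The next result extends [5, Theorem 3.2] to arbitrary closed convex sets and provides its converse.

**Theorem 3.5.** *Let $x_0\in\operatorname{bd}C$.*

(i) *The point $x_0$ is base stable if and only if every sequence tangential at $x_0$ is relatively weakly compact.*

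(ii) *It is order stable if and only if, in addition, every sequence in $C$ that converges weakly to $x_0$ converges in norm.*

*Proof.* Necessity follows from Proposition 3.4.

For sufficiency, let $x_0\in\operatorname{Max}(C,K)$, and let $\{x_n\}\subset C$ be bounded with $d(x_n,x_0+K)\to0$. By Lemma 3.3 with $D=x_0+K$, either $x_n\to x_0$ or $\{x_n\}$ is tangential at $x_0$. In the second case it is relatively weakly compact. Its weak cluster points lie in $C\cap(x_0+K)=\{x_0\}$, so $x_n\to x_0$ weakly. This proves (ii).

For (i), take $g\in X^*$ with $\|k\|\le g(k)$ on $K$, and $k_n\in K$ with $\|x_n-x_0-k_n\|\to0$. Then $\{k_n\}$ is weakly null, so $\|k_n\|\le g(k_n)\to0$. $\square$

**Corollary 3.6.** *$C$ is $\tau$-stable if and only if every sequence tangential to $C$ at any of its points is relatively $\tau$-compact.*

*Proof.* For the weak topology this is Theorem 3.5(i). For the norm topology, sufficiency follows from the preceding proof, because a relatively norm compact sequence that converges weakly converges in norm.

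Now let $C$ be order stable, and let $\{x_n\}$ be tangential at $x_0$ with witness $\{f_m\}$. By Theorem 3.5, each subsequence has a further subsequence that converges weakly to some $x\in C$. Then $f_m(x-x_0)\to0$, so by (3.1) the sequence $\{f_m\}$ asymptotically supports $C$ at $x$. Thus $x\in\operatorname{bd}C$, and Theorem 3.5(ii), applied at $x$, gives convergence in norm. $\square$

Proposition 5.7 of [4] states that a maximal point is strictly maximal when some functional strongly exposes it. Its proof uses that this functional lies in $K^*$, a hypothesis which appears explicitly in [4, Theorem 6.1]. For closed convex sets we can say exactly when that hypothesis may be dropped.

**Corollary 3.7.** *$X$ is reflexive if and only if every strongly exposed point of every closed convex subset of $X$ is order stable.*

*Proof.* If $X$ is reflexive, a strongly exposed point satisfies both conditions of Theorem 3.5.

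If it is not, take $f\in S_{X^*}$, $H=\operatorname{Ker}f$, and $g\in S_{X^*}$ with $\|g|_H\|=1$. The set
$$C=\{x\in H:\|x\|\le2g(x)\le2\}$$
has interior points relative to $H$, so it is not weakly compact. The functional $-g$ strongly exposes $0$. Every sequence in $C$ is tangential at $0$ with constant witness $f$. Hence $0$ is not even base stable. $\square$

**Example 3.8.** In $\ell^1$, let $C=\ell^1_+\cap B_{\ell^1}$ and
$$K=\Big\{x:\ x_n\ge0\ \ \forall n\ge2,\quad x_1=-\sum_{n\ge2}x_n/n\Big\}.$$
The origin is strongly exposed in $C$ and maximal, and $K$ has a bounded base. Since $d(e_n,K)\le1/n$ for $n\ge2$, the origin is not strictly maximal.

## 4. Sets with nonempty interior

When $C$ has interior points, a single functional can serve as a witness.

**Lemma 4.1.** *Let $\operatorname{int}C\ne\emptyset$. A bounded sequence $\{x_n\}\subset C$ is tangential at $x_0$ if and only if $f(x_n)\to f(x_0)$ for some supporting functional $f$ at $x_0$.*

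*Proof.* Sufficiency is clear. For necessity, let $\{f_m\}$ be a witness and let $c+rB_X\subset C$ with $r>0$. By (3.1), $\limsup_mf_m(c-x_0)\le-r$. Thus the weak\* cluster points of $\{f_m\}$ are nonzero, and Remark 3.2 applies. $\square$

It follows that the sufficient condition of [4, Proposition 5.9] is optimal up to renorming.

**Theorem 4.2.** *$X$ contains an order stable closed convex set $C\ne X$ with nonempty interior if and only if $X$ has an equivalent LUR norm.*

*Proof.* Every supporting functional of the unit ball of an LUR norm is strongly exposing. This ball is therefore order stable, by Lemma 4.1 and Corollary 3.6.

Conversely, we may assume that $0\in\operatorname{int}C$. The Minkowski functional $p$ of $E=C\cap(-C)$ is a continuous seminorm. Take $x_0\in\operatorname{bd}C$ and a supporting functional $f_0$ at $x_0$. Then $|f_0|\le f_0(x_0)\,p$.

Let $\{y_n\}$ be bounded with $p(y_n)\to0$, and put $t_n=p(y_n)+1/n$. The points $(x_0+y_n)/(1+t_n)$ lie in $C$, and the values of $f_0$ at them tend to $f_0(x_0)$. By Corollary 3.6 they form a relatively compact sequence, and hence so does $\{y_n\}$. It follows that $\operatorname{Ker}p$ is finite dimensional, and that $p$ is an equivalent norm on a closed complement $Z$ of $\operatorname{Ker}p$. The unit ball of $(Z,p)$ is $E\cap Z$.

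Let $z\in Z$ with $p(z)=1$. Then $z$ is a boundary point of $C$ or of $-C$, and by symmetry we may assume the former. Let $f$ support $C$ at $z$, so that $f(z)>0$. For each $\varepsilon>0$, one of the sets
$$\Sigma_n=\{x\in E\cap Z:f(x)>f(z)-1/n\}$$
is covered by finitely many balls of radius $\varepsilon$. Indeed, otherwise we could choose an $\varepsilon$-separated sequence with $x_n\in\Sigma_n$. It would be tangential to $C$ at $z$, contrary to Corollary 3.6.

By Theorem 2.2(iii), $Z$ has an equivalent LUR norm. Hence so does $X=Z\oplus\operatorname{Ker}p$. $\square$

## 5. Sets with empty interior

By Corollary 3.6, boundedly $\tau$-compact sets are $\tau$-stable. Any other $\tau$-stable set with empty interior imposes strong restrictions on the whole space.

**Theorem 5.1.** *Let $C$ be $\tau$-stable, with empty interior, and not boundedly $\tau$-compact. Then $0\in\operatorname{int}(C-C)$, and $X$ is nonreflexive and has a $\tau$-compact resolution.*

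*Proof.* Choose a bounded sequence $\{v_n\}\subset C$ that is not relatively $\tau$-compact. By Corollary 3.6 it is not tangential at any point. After a translation we may assume that the point $\sum_n2^{-n}v_n$ of $C$ is the origin.

A supporting functional at $0$ would vanish at every $v_n$ and make $\{v_n\}$ tangential. So there is none. Since $C=\operatorname{bd}C$, Remark 3.2 provides a weak\* null sequence $\{f_m\}$ that asymptotically supports $C$ at $0$.

Take $R\ge1$ with $\{v_n\}\subset A=C\cap RB_X$. Lemma 3.3(ii) with $D=A$ shows that $0\in\operatorname{int}(A-A)$.

For $\alpha\in\mathbb N^{\mathbb N}$, put
$$L_\alpha=\{x\in A:\ |f_m(x)|\le1/i\ \text{ whenever } i\in\mathbb N\text{ and }m\ge\alpha_i\}.$$
These sets are closed and convex, contain $0$, and increase with $\alpha$. They cover $A$ because $\{f_m\}$ is weak\* null. Every sequence in $L_\alpha$ is tangential at $0$, so $L_\alpha$ is $\tau$-compact. Therefore the sets $W_\alpha=\alpha_1(L_\alpha-L_\alpha)$ form a $\tau$-compact resolution of $X$.

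Finally, suppose that $X$ is reflexive. Then $\{v_n\}$ is relatively weakly compact, so $\tau$ must be the norm topology. But $C=\operatorname{bd}C$, so by Theorem 3.5(ii) all weakly convergent sequences in $C$ converge in norm. Thus $\{v_n\}$ is relatively norm compact, a contradiction. $\square$

In particular, such a set has no center of symmetry. Otherwise $C-C$ would be a translate of $2C$ and would have empty interior.

## 6. Construction of stable sets with empty interior

We now prove the converse of Theorem 5.1. Until the end of the proof of Theorem 6.3, *$X$ is nonreflexive and $\{W_\alpha\}$ is a $\tau$-compact resolution of $X$*. For either choice of $\tau$, Theorem 2.3 applies, so we may assume that the norm is LUR.

We first build a set that is stable at one point, and then modify it so that it is stable everywhere. The starting point is a form of James's criterion [10] with weak\* null functionals.

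**Lemma 6.1.** *There are $M\ge1$, a weak\* null sequence $\{f_k\}\subset B_{X^*}$, and a sequence $\{v_n\}\subset MB_X$ such that*
$$f_k(v_n)\ge1\ \text{ for }k\le n,\qquad f_k(v_n)=0\ \text{ for }k>n .$$

*Proof.* The ball $B_{X^*}$ contains a sequence with no weakly convergent subsequence. By Theorem 2.3 we may assume that it converges weak\*. Subtracting the limit, rescaling, and passing to a subsequence, we obtain a weak\* null sequence $\{h_l\}\subset\frac12B_{X^*}$ and $z\in X^{**}$ with $z(h_l)\ge3$ for all $l$. Put $M=\|z\|\ge6$.

Suppose that $f_i$ and $v_i$ have been chosen for $i<k$. Take $l_k\ge k$ such that the restriction of $h_{l_k}$ to $\operatorname{span}\{v_i:i<k\}$ has norm at most $1/(kM)$. Subtract from $h_{l_k}$ a norm-preserving extension of this restriction, and call the result $f_k$. Then $\|f_k\|\le1$, $z(f_k)\ge2$, and $f_k(v_i)=0$ for $i<k$. Goldstine's theorem gives $v_k\in MB_X$ with $f_i(v_k)\ge1$ for $i\le k$.

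Since $\|f_k-h_{l_k}\|\to0$, the sequence $\{f_k\}$ is weak\* null. $\square$

To each vector we add a convex series of the $v_n$ that records a member of the resolution containing that vector. The map
$$s:\mathbb N^{\mathbb N}\to MB_X,\qquad s(\alpha)=\sum_{i=1}^\infty2^{-i}v_{\alpha_i},$$
is norm continuous. For each $u\in X$, fix a strictly increasing $\alpha(u)\in\mathbb N^{\mathbb N}$ so large that
$$u\in W_{\alpha(u)}\qquad\text{and}\qquad|f_k(u)|\le2^{-i-1}\ \text{ whenever }k>\alpha_i(u).$$
Put $\Phi(u)=u+s(\alpha(u))$. For $j\in\mathbb N$, let
$$U_j=\{u\in jB_X:\ f_k(u)\ge-1/2\ \ \forall k\ge j\},\qquad\varepsilon_j=\frac1{j(j+M)} .$$
The sets $U_j$ contain $0$ and cover $X$.

If $u\in U_j$ and $k\ge j$, then
$$f_k(\Phi(u))\ge0,\qquad\text{and}\qquad f_k(\Phi(u))\ge2^{-i}\ \text{ whenever }k\le\alpha_i(u).\tag{6.1}$$
Indeed, let $l$ be the least index with $k\le\alpha_l(u)$. Then $f_k(s(\alpha(u)))\ge2^{1-l}$. Moreover $f_k(u)\ge-2^{-l}$, by the definition of $U_j$ if $l=1$ and by the choice of $\alpha_{l-1}(u)$ if $l>1$. Thus $f_k(\Phi(u))\ge2^{-l}$, which gives (6.1).

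Finally, define
$$G=\bigcup_{j=1}^\infty\varepsilon_j\Phi(U_j),\qquad Q=\operatorname{cl}\operatorname{conv}(G).$$
Since $\varepsilon_j\Phi(U_j)\subset\frac1jB_X$, we have $0\in Q\subset B_X$.

**Proposition 6.2.** *The set $Q$ has empty interior, is not weakly compact, and has no supporting functional at $0$. Every sequence tangential to $Q$ at $0$ is relatively $\tau$-compact.*

*Proof.* On $\varepsilon_j\Phi(U_j)$ we have $f_k\ge0$ if $j\le k$, by (6.1), and $f_k\ge-1/j$ in any case. Hence $f_k\ge-1/k$ on $Q$. Also $\|f_k\|\ge1/M$. If $x+rB_X\subset Q$, then $f_k(x)-r/M\ge-1/k$ for all $k$, which forces $r=0$.

Fix an integer $j\ge M$. Then $v_n\in U_j$, and $f_k(\Phi(v_n))\ge1$ for $k\le n$. A weak cluster point $x$ of $\{\varepsilon_j\Phi(v_n)\}_n$ would satisfy $f_k(x)\ge\varepsilon_j$ for all $k$. This is impossible, so $Q$ is not weakly compact.

By the definition of $Q$,
$$g(u)\le M+\varepsilon_l^{-1}\sup g(Q)\qquad\text{for all }g\in S_{X^*},\ l\in\mathbb N,\ u\in U_l.\tag{6.2}$$
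A supporting functional at $0$ would therefore be bounded above by $M$ on all of $X$. So there is none.

Now let $\{x_n\}$ be tangential to $Q$ at $0$, with witness $\{g_m\}$. Moving $x_n$ by less than $1/n$ affects neither the hypothesis nor the conclusion, so we may assume that $x_n\in\operatorname{conv}(G)$. Put $\sigma_m=\sup g_m(Q)\ge0$. By Remark 3.2, $\{g_m\}$ is weak\* null and
$$\rho_m=\sigma_m+\sup_n|g_m(x_n)|\to0 .$$
We divide the rest of the proof into two steps.

*Step 1. Given $i,j\in\mathbb N$, for every sufficiently large $m$ there is $N\in\mathbb N$ such that*
$$g_m(\Phi(u))\le-2^{-i-2}\qquad\text{whenever }u\in U_j\text{ and }\alpha_i(u)\ge N.\tag{6.3}$$

Put $\delta=2^{-i}$ and $\lambda=4(M+1)/\delta$, and fix an integer $l\ge\lambda(j+M+1)$. In particular, $l\ge j$. Let $m$ be any index with $\sigma_m\le\varepsilon_l$. Choose $e\in B_X$ with $g_m(e)\ge1/2$, and then $N$ with $\lambda|f_k(e)|\le1/2$ for all $k>N$.

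For $u$ as in (6.3), consider
$$w=\lambda(\Phi(u)+\delta e).$$
Clearly $\|w\|\le l$. Let $k\ge l$. If $k\le N$, then (6.1) gives $f_k(\Phi(u))\ge\delta$, so $f_k(w)\ge0$. If $k>N$, then (6.1) gives $f_k(\Phi(u))\ge0$, so $f_k(w)\ge-1/2$. Thus $w\in U_l$, and (6.2) yields $g_m(w)\le M+1$. Consequently
$$g_m(\Phi(u))\le\frac{M+1}{\lambda}-\frac\delta2=-\frac\delta4,$$
which is (6.3).

*Step 2. For every $J\in\mathbb N$ there is a $\tau$-compact set $V$ with $\{x_n\}\subset V+\frac2JB_X$.*

For each $i\in\mathbb N$ and $j\le J$, choose $m=m(i,j)$ so large that Step 1 applies and
$$\rho_m\le\varepsilon_j2^{-i-2}\cdot\frac{2^{-i-j}}J .$$
Let $N_{ij}$ be the corresponding integer, and put $\beta_i=\max_{j\le J}N_{ij}$. The set $S_\beta=\{s(\alpha):\alpha\le\beta\}$ is norm compact. Hence
$$V=\operatorname{cl}\operatorname{conv}\big(\{0\}\cup(W_\beta+S_\beta)\big)$$
is $\tau$-compact.

Fix $n$, and write $x_n$ as a finite convex combination $\sum_pt_py_p$, where $y_p=\varepsilon_{j_p}\Phi(u_p)$ and $u_p\in U_{j_p}$. For $m=m(i,j)$ we have
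$$\sum_pt_p\big(\sigma_m-g_m(y_p)\big)=\sigma_m-g_m(x_n)\le\rho_m,$$
and all the summands are nonnegative. If $j_p=j$ and $\alpha_i(u_p)>\beta_i$, then $\sigma_m-g_m(y_p)\ge\varepsilon_j2^{-i-2}$ by (6.3). These indices $p$ therefore have total weight at most $2^{-i-j}/J$.

We now split the convex combination into three parts.

- Summing over $i$ and $j$, the indices with $j_p\le J$ and $\alpha(u_p)\not\le\beta$ have total weight at most $1/J$. Their contribution to $x_n$ has norm at most $1/J$.
- The indices with $j_p>J$ satisfy $\|y_p\|\le1/J$. Their contribution also has norm at most $1/J$.
- The remaining indices satisfy $\alpha(u_p)\le\beta$, so $\Phi(u_p)\in W_\beta+S_\beta$. Since $\varepsilon_{j_p}\le1$, their contribution lies in $V$.

This proves Step 2, and it follows that $\{x_n\}$ is relatively $\tau$-compact. $\square$

To pass from the origin to all points, we add the square of the LUR norm to the square of the gauge of $Q$. This device is standard in renorming theory (see [6]). Here it is applied to a gauge that takes the value $+\infty$.

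**Theorem 6.3.** *Let $X$ be nonreflexive and have a $\tau$-compact resolution. Then $X$ contains a bounded, closed, convex, $\tau$-stable set $C$ that has empty interior and is not weakly compact. Moreover, every supporting functional of $C$ at a point strongly exposes that point.*

*Proof.* Let $q(x)=\inf\{t>0:x\in tQ\}\in[0,+\infty]$. This function is sublinear and lower semicontinuous, and $\|x\|\le q(x)$. The set
$$C=\{x\in X:\ q(x)^2+\|x\|^2\le1\}$$
is closed and convex, and $Q/\sqrt2\subset C\subset Q$. So $C$ is bounded, has empty interior, and is not weakly compact.

*We claim that if $\{x_n\}$ is tangential to $C$ at $x_0$ with witness $\{g_m\}$, and $\inf\|x_n-x_0\|>0$, then $\{x_n\}$ is tangential to $Q$ at $0$ with the same witness.*

Put $y_n=(x_0+x_n)/2$. Since the norm is LUR, there is $\gamma\in(0,1)$ such that, for all large $n$,
$$\|y_n\|^2\le\tfrac12\big(\|x_0\|^2+\|x_n\|^2\big)-\gamma .$$
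By the convexity of $q^2$, we get $y_n\in\theta C$ with $\theta=\sqrt{1-\gamma}<1$.

Let $c_m=\sup g_m(C)\ge0$. Since $C$ is bounded, (3.1) gives $c_m-g_m(x_0)\to0$. Also $g_m(x_m-x_0)\to0$. Therefore
$$c_m+o(1)=g_m(y_m)\le\theta c_m,$$
and so $c_m\to0$. It follows that $\sup g_m(Q)\le\sqrt2\,c_m\to0$ and $g_m(x_0)\to0$. Hence $g_m(x_n)\to0$ as $m,n\to\infty$, which proves the claim.

Now take any sequence tangential to $C$ at a point $x_0$. Each of its subsequences has a further subsequence that either converges to $x_0$ or stays away from $x_0$. In the second case it is relatively $\tau$-compact, by the claim and Proposition 6.2. By Corollary 3.6, $C$ is $\tau$-stable.

Finally, suppose that $g$ supports $C$ at $x_0$ without strongly exposing it. Then there is a sequence $\{x_n\}\subset C$ with $g(x_n)\to g(x_0)$ and $\inf\|x_n-x_0\|>0$. The claim, applied with $g_m=g$, shows that $g$ supports $Q$ at $0$. This contradicts Proposition 6.2. $\square$

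Combining Theorems 5.1 and 6.3 with Theorem 2.3 and Lemma 2.4, we obtain our main result.

**Theorem 6.4.** *Let $X$ be a real Banach space.*

(i) *$X$ is separable and nonreflexive if and only if it contains a closed convex set $C$, with empty interior and not boundedly compact, such that $\operatorname{Max}(C,K)=\operatorname{StMax}(C,K)$ for every ordering cone $K$.*

(ii) *$X$ is weakly $K$-analytic and nonreflexive if and only if it contains a closed convex set $C$, with empty interior and not boundedly weakly compact, such that $\operatorname{Max}(C,K)=\operatorname{StMax}(C,K)$ for every ordering cone $K$ with a bounded base.*

*In both cases $C$ can be chosen bounded, not weakly compact, and with all its supporting functionals strongly exposing.*

For instance, if $\Gamma$ is uncountable, then $c_0(\Gamma)$ contains a set as in (ii) but none as in (i). The space $\ell^1(\Gamma)$ contains neither, by Lemma 2.4 and the Schur property.

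**Remark 6.5.** The sets of Theorem 6.3 are locally uniformly convex at no point, because their interior is empty, and they are not weakly compact. So neither [4, Proposition 5.9] nor [5, Theorem 3.2] applies to them.

Their stability is not vacuous. By the Bishop–Phelps theorem, the support points are dense in $C=\operatorname{bd}C$. A point supported by $g$ is maximal for the cone $\{x:\|x\|\le2g(x)\}$, which has a bounded base.

Weakly maximal points of these sets are strictly maximal too. Indeed, let $\operatorname{int}K\ne\emptyset$ and $C\cap(x_0+\operatorname{int}K)=\emptyset$ with $x_0\in C$. Separation gives a supporting functional $g\in K^*$ at $x_0$. If $x_n\in C$ and $d(x_n,x_0+K)\to0$, then $g(x_n)\to g(x_0)$, and so $x_n\to x_0$. Hence the set in case (i) satisfies the hypothesis of [4, Remark 5.6] at every point.

Since separable spaces have equivalent LUR norms, Theorems 4.2 and 6.4 also identify the spaces in which order stability goes beyond compactness.

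**Corollary 6.6.** *$X$ contains an order stable closed convex set $C\ne X$ that is not boundedly compact if and only if $X$ is infinite dimensional and has an equivalent LUR norm.*

The space $\ell^\infty$ has no equivalent LUR norm (see [6]). Thus every proper closed convex subset of $\ell^\infty$ that is not boundedly compact has, for some ordering cone, a maximal point that is not strictly maximal.

One existence question is left open here: we have not characterized the spaces that contain a proper base stable set with nonempty interior.
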